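# A short proof of the max-formula for set-valued convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-formula of Hamel and Schrage for set-valued convex functions is derived from the definitions and Zorn's lemma, including the existence of subgradients and the attainment in every direction. The main tool is the fact that a function which is minimal among the convex functions vanishing at the origin, and bounded above near it, is linear. No separation or extension theorem is used, and neither is the scalar max-formula or the sublinearity of the directional derivative.

## 1 Introduction

This note gives an elementary proof of the set-valued max-formula due to Hamel and Schrage [6, Theorem 3.10], see also the survey [4, Section 5.4]. The formula recovers the directional derivative of a set-valued convex function from its subdifferential.

The argument in [6] scalarizes the function and then quotes the max-formula for extended real-valued functions [10, Theorem 2.4.9], so the main work is done by the scalar theorem. There are three familiar routes to that theorem. The first shows that the directional derivative is finite and sublinear and then applies the Hahn–Banach extension theorem, as in [7, Chapter 1]. The second separates the epigraph from a tangent ray and excludes vertical hyperplanes. Both invoke a theorem as strong as the one to be proven; compare [1] for the equivalence of the max-formula and the Hahn–Banach theorem. The third route, due to Borwein [2] (see also [3, Section 3.1]), builds a subgradient from iterated directional derivatives along a basis. It needs no separation, but it is finite dimensional and again rests on sublinearity.

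The closest relative of our argument is the proof of the Hahn–Banach theorem via minimal sublinear functionals, which is associated with H. König and presented by Simons in [9, Section 1]. From there we borrow the use of a minimal element and the form of the auxiliary function (3.5). The modification is to minimize over *convex* instead of sublinear functions. Then $g$ can be compared directly with $g(t\,\cdot)/t$ and with $g(u+\cdot)-g(u)$, although the latter is in general not sublinear even if $g$ is. For a minimal $g$, the first comparison gives homogeneity and the second additivity. In this way, one short lemma replaces both the proof that the derivative is sublinear and the Hahn–Banach theorem. The statement of this lemma is classical, and what is offered here is the shorter route to the max-formula.

Section 2 fixes the notation and expresses the relevant set operations by numbers. Section 3 contains the lemma and the proof of the max-formula. Zorn's lemma is the only result used without proof.

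## 2 Preliminaries

### 2.1 The image space and its half-spaces

Let $X$ and $Z$ be real locally convex spaces with topological duals $X^*$ and $Z^*$. Let $C\subseteq Z$ be a convex cone containing $0$, and let $C^-=\{z^*\in Z^*\mid z^*\le 0\text{ on }C\}$. As in [6], the image space is
$$\mathcal G^{\vartriangle}=\{A\subseteq Z\mid A=\operatorname{cl}\operatorname{co}(A+C)\}$$
with the addition $A\oplus B=\operatorname{cl}(A+B)$.

Throughout, $z^*\in C^-\setminus\{0\}$ is fixed and $H(z^*)=\{z\in Z\mid z^*(z)\le0\}$. The $z^*$-difference of $A,B\in\mathcal G^{\vartriangle}$ is
$$A-_{z^*}B=\{z\in Z\mid B+z\subseteq A\oplus H(z^*)\}.$$

For $r\in\overline{\mathbb R}=\mathbb R\cup\{\pm\infty\}$, put
$$L(r)=\{z\in Z\mid r\le -z^*(z)\},$$
so that $L(-\infty)=Z$ and $L(+\infty)=\emptyset$. Since $z^*$ maps onto $\mathbb R$, the inclusion $L(r)\supseteq L(s)$ is equivalent to $r\le s$. For $t>0$ and every family $(r_i)$ in $\overline{\mathbb R}$,
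$$tL(r)=L(tr),\qquad \bigcap_iL(r_i)=L\big(\sup_i r_i\big),\qquad \operatorname{cl}\bigcup_iL(r_i)=L\big(\inf_i r_i\big).\tag{2.1}$$
Only "$\supseteq$" in the last equation needs a reason. Choose $e\in Z$ with $z^*(e)=-1$. If $z\in L(\inf_i r_i)$, then $z+\varepsilon e$ belongs to the union for every $\varepsilon>0$, so $z$ belongs to its closure.

### 2.2 Convex functions and scalarization

A function $g\colon X\to\overline{\mathbb R}$ is convex if its strict epigraph $\{(x,r)\in X\times\mathbb R\mid g(x)<r\}$ is convex. Equivalently, the usual convexity inequality holds between any two points at which $g<+\infty$. The value $-\infty$ is allowed.

A function $f\colon X\to\mathcal G^{\vartriangle}$ is convex if its graph $\{(x,z)\mid z\in f(x)\}$ is convex. Its domain is $\operatorname{dom}f=\{x\mid f(x)\ne\emptyset\}$, and its scalarization is
$$\varphi(x)=\varphi_{f,z^*}(x)=\inf\{-z^*(z)\mid z\in f(x)\}.$$
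If $f$ is convex, so is $\varphi$, because its strict epigraph is a projection of the convex set $\{(x,z,r)\mid z\in f(x),\ -z^*(z)<r\}$.

The role of linear functions is played by
$$S_{(x^*,z^*)}(x)=\{z\in Z\mid x^*(x)+z^*(z)\le0\}=L(x^*(x)),\qquad x^*\in X^*.$$

Formulas of the following type are known, compare [5] and [8].

**Proposition 2.1.** *Let $f\colon X\to\mathcal G^{\vartriangle}$ and $x,x_0\in X$. Then $f(x)\oplus H(z^*)=L(\varphi(x))$. If $\varphi(x_0)\in\mathbb R$, then*
$$f(x)-_{z^*}f(x_0)=L\big(\varphi(x)-\varphi(x_0)\big).\tag{2.2}$$

*Proof.* Since $a+H(z^*)=L(-z^*(a))$ for each $a\in f(x)$, the first claim follows from the last equation in (2.1). Hence $z\in f(x)-_{z^*}f(x_0)$ means that $\varphi(x)\le -z^*(b)-z^*(z)$ for all $b\in f(x_0)$. This is the same as $\varphi(x)\le\varphi(x_0)-z^*(z)$. $\square$

## 3 The max-formula for $\mathcal G^{\vartriangle}$-valued functions

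We recall the two concepts from [6, Definitions 3.1 and 3.8].

**Definition 3.1.** For a convex function $f\colon X\to\mathcal G^{\vartriangle}$ and $x_0,x\in X$, the directional derivative and the $z^*$-subdifferential are
$$f'_{z^*}(x_0,x)=\bigcap_{s>0}\operatorname{cl}\bigcup_{0<t<s}\frac1t\big[f(x_0+tx)-_{z^*}f(x_0)\big],$$
$$\partial_{z^*}f(x_0)=\big\{x^*\in X^*\mid \forall y\in X\colon S_{(x^*,z^*)}(y)\supseteq f'_{z^*}(x_0,y)\big\}.$$

Subgradients will come from the next lemma. Inequalities between extended real-valued functions are understood pointwise.

**Lemma 3.2.** *Let $h\colon X\to\overline{\mathbb R}$ be convex with $h(0)=0$ and $h\le1$ on a neighborhood $U$ of $0$. Then there is $x^*\in X^*$ with $x^*\le h$.*

*Proof.* Consider the set of all convex $g\colon X\to\overline{\mathbb R}$ with $g\le h$ and $g(0)=0$. It contains $h$. It also contains the pointwise infimum of each of its non-empty chains, since the union of a chain of convex strict epigraphs is convex. By Zorn's lemma, it has a minimal element $g$. Thus,

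$$\text{every convex minorant of } g \text{ which vanishes at } 0 \text{ is equal to } g. \tag{$*$}$$

For $0<t\le1$, convexity and $g(0)=0$ give $g(ty)/t\le g(y)$ for all $y\in X$. By $(*)$, equality holds. Replacing $y$ by $y/t$, we obtain $g(ty)=tg(y)$ for all $t>0$. Since $U$ is absorbing and $g\le 1$ on $U$, it follows that $g<+\infty$ everywhere. Now $0=g(0)\le\frac12g(y)+\frac12g(-y)$ shows that $g$ is real-valued.

For fixed $u\in X$, homogeneity and convexity give
$$g(u+y)-g(u)=2g\Big(\frac{u+y}{2}\Big)-g(u)\le g(y)$$
for all $y\in X$. The left hand side is convex in $y$ and vanishes at $y=0$, so equality holds by $(*)$.

Being additive and positively homogeneous, $g$ is linear. It is continuous since $|g|\le1$ on $U\cap(-U)$. $\square$

We can now prove the max-formula. In [6, Theorem 3.10], the function $x\mapsto f(x)\oplus H(z^*)$ is assumed to be proper, so that it nowhere takes the value $Z$. This is only needed at $x_0$.

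**Theorem 3.3.** *Let $f\colon X\to\mathcal G^{\vartriangle}$ be convex and $x_0\in\operatorname{dom}f$. Assume that $f(x_0)\oplus H(z^*)\ne Z$ and that $\varphi_{f,z^*}$ is upper semi-continuous at $x_0$. Then $\partial_{z^*}f(x_0)$ is non-empty, and every $x\in X$ satisfies*
$$f'_{z^*}(x_0,x)=\bigcap_{x^*\in\partial_{z^*}f(x_0)}S_{(x^*,z^*)}(x).\tag{3.1}$$
*The intersection is attained: for every $x\in X$, some $x_0^*\in\partial_{z^*}f(x_0)$ satisfies*
$$f'_{z^*}(x_0,x)=S_{(x_0^*,z^*)}(x).\tag{3.2}$$

*Proof.* By proposition 2.1, $L(\varphi(x_0))$ is neither $\emptyset$ nor $Z$, so $\varphi(x_0)\in\mathbb R$. The function $\psi(y)=\varphi(x_0+y)-\varphi(x_0)$ is convex and vanishes at $0$. By upper semi-continuity, $\psi\le 1$ on a neighborhood $U$ of $0$.

Convexity gives $\psi(ty)/t\le\psi(sy)/s$ for $0<t\le s$. Hence (2.2) and (2.1) yield
$$f'_{z^*}(x_0,y)=L\Big(\sup_{s>0}\,\inf_{0<t<s}\frac{\psi(ty)}{t}\Big)=L\Big(\inf_{t>0}\frac{\psi(ty)}{t}\Big)\tag{3.3}$$
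for all $y\in X$. Therefore, $x^*\in X^*$ is a subgradient if, and only if, $x^*(y)\le\psi(ty)/t$ for all $y\in X$ and $t>0$. In other words,
$$\partial_{z^*}f(x_0)=\{x^*\in X^*\mid x^*\le\psi\}.\tag{3.4}$$
This set is non-empty by lemma 3.2.

Fix $x\in X$ and put $d=\inf_{t>0}\psi(tx)/t$. Then $d>-\infty$ since $\psi$ has a linear minorant, and $d<+\infty$ since $tx\in U$ for small $t>0$. Define
$$h(y)=\inf_{t\ge0}\big[\psi(y+tx)-td\big].\tag{3.5}$$
This function is convex, because its strict epigraph is a projection of the convex set $\{(y,t,r)\mid t\ge0,\ \psi(y+tx)<r+td\}$. Moreover,
$$h\le\psi,\qquad h(0)=0,\qquad h(-x)\le-d.$$
The first relation comes from $t=0$ and the third from $t=1$. The second holds since $\psi(tx)\ge td$ for all $t\ge0$, with equality at $t=0$.

Lemma 3.2 provides $x_0^*\in X^*$ with $x_0^*\le h\le\psi$. By (3.4), $x_0^*\in\partial_{z^*}f(x_0)$. From $x_0^*\le\psi$ we get $x_0^*(x)\le d$, and from $x_0^*(-x)\le h(-x)\le-d$ we get $x_0^*(x)\ge d$. Thus $x_0^*(x)=d$, which by (3.3) is (3.2).

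Finally, every set in the intersection in (3.1) contains $f'_{z^*}(x_0,x)$ by definition 3.1, and one of them equals it by (3.2). This proves (3.1). $\square$

**Remark 3.4.** Under the assumptions of the theorem, (3.1) and (3.2) show that $f'_{z^*}(x_0,\cdot)$ is sublinear and takes neither of the values $\emptyset$ and $Z$. These properties, which are established ahead of the max-formula in [6, Lemma 3.3 and Theorem 3.7], are consequences here. The proof uses neither the continuity theorem for locally bounded convex functions nor the local convexity of $X$ and $Z$. It is therefore valid in arbitrary real topological linear spaces.

**Remark 3.5.** Every proof of theorem 3.3 also proves a Hahn–Banach principle. Indeed, let $q$ be a real-valued sublinear function on a linear space $X$ carrying its finest locally convex topology. It is upper semi-continuous at $0$, being dominated by the seminorm $y\mapsto\max\{q(y),q(-y)\}$. Take $Z=\mathbb R$, $C=\mathbb R_+$, $z^*(z)=-z$, $f(y)=q(y)+\mathbb R_+$ and $x_0=0$. The theorem then says that $q$ has a linear minorant which agrees with it at a prescribed point. In the above proof, this principle is obtained along the way and is not an input.
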